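\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{condition}{Condition}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{corollary}{\sc Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ecal}{\mathbb{E}_{\rm cal}}
\newcommand{\Pcal}{\mathcal{P}_{\rm cal}}
\newcommand{\Dtr}{\mathcal{D}_{\rm tr}}
\newcommand{\Dcal}{\mathcal{D}_{\rm cal}}
\newcommand{\St}{S_{\rm test}}
\newcommand{\Gt}{G_{\rm test}}
\newcommand{\Zt}{Z_{\rm test}}

\title{A Short Proof of Conformal Coverage\\ for Infinite-Horizon Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gan, Lu, Zhang and Liu construct prediction intervals for infinite-horizon
returns by resampling trajectory segments and taking a vote among the resulting
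conformal intervals. We give a short, self-contained proof of their coverage
guarantee. Given the data and the test score, the procedure is a game of
independent coin tosses, so its failure probability is a monotone function of
one number. The weak law of large numbers and one chain of inequalities bound
that number. This single argument covers on-policy and off-policy evaluation,
both ways of splitting the data, and the vote. The printed guarantee is false
without two small repairs: the Wasserstein term needs a factor $\sqrt2$, and a
fixed subsample size needs the usual conformal rank. We prove the repaired
statement under the original conditions. A two-state example shows that both
repairs are necessary and that the new constant is optimal.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A prediction interval (PI) for a discounted return is hard to calibrate,
because no finite trajectory reveals the return. Gan, Lu, Zhang and
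Liu~\cite{gan} calibrate on \emph{pseudo-returns}, which consist of $k$ observed
rewards followed by a draw from a learned return distribution. Their main
result (Theorem~1 on-policy, Theorem~2 off-policy) bounds the asymptotic loss
of coverage by the error in the importance weights plus a Wasserstein error
that decays geometrically in $k$.

Their proof passes through two auxiliary test points and compares coverage
probabilities at a data-dependent threshold. It invokes the split conformal
theorem, a weighted Glivenko--Cantelli theorem, Kantorovich duality, two results
on the distributional Bellman operator, a Kolmogorov--Wasserstein inequality and
a total variation inequality. The empirical-process part is carried out three
times. We show that this apparatus can be dispensed with.

\paragraph{Challenges.} A proof has to deal with three things.
\begin{itemize}[leftmargin=*]
\item \textbf{A Random Threshold.} The radius of each PI is computed from
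overlapping calibration segments. Evaluating their empirical distribution at
this radius is what calls for a uniform law of large numbers in~\cite{gan}.
\item \textbf{Two Estimation Errors.} Both the weights and the tails of the
pseudo-returns are inexact.
\item \textbf{Aggregation.} The output is a vote among $B$ intervals of level
$1-\alpha\xi$. The proof in~\cite{gan} treats one interval and cites the
multi-split argument for the vote. If each interval fails with probability
$\alpha\xi+\Lambda$, that argument gives $\alpha+\Lambda/\xi$, whereas the
theorem asserts $\alpha+\Lambda$.
\end{itemize}

\paragraph{Contributions.}
\emph{(1) A Short Proof.} We evaluate the empirical distribution at the
\emph{test score} instead of at the threshold. The test score is independent of
the calibration data, so the ordinary law of large numbers is enough. The whole
vote becomes one monotone function, and both estimation errors become one shift
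of its argument, with no factor $1/\xi$. The only other tools are the
inequalities of Markov and Jensen, bounded convergence and the probability
integral transform.
\emph{(2) The Correct Statement.} The inequality printed in~\cite{gan} fails in
two respects, so it cannot be proved verbatim in full generality.
Theorem~\ref{thm} makes the two repairs, and Section~\ref{sec:ex} shows that
they are needed. Corollary~\ref{cor} gives a range in which the printed
constant and rank are nevertheless valid.

\subsection{Related Work}

\paragraph{Conformal Prediction for RL.}
The procedure and the form of the bound are due to Gan et al.~\cite{gan}, whose
proof is the only earlier one we know. They build on the repeated subsampling of
Zhang, Shi and Luo~\cite{zhang}.

\paragraph{Aggregated Intervals.}
Controlling a vote by Markov's inequality is the idea of multi-split conformal
prediction~\cite{solari}; see also~\cite{gasparin}. For concentric intervals the
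vote is a quantile of quantiles. Humbert et al.~\cite{humbert} study this
statistic for independent scores, by reducing to uniform variables and by
conditioning on the test score to obtain binomial counts. Theirs is the closest
precedent for Step~(1) of our proof. Ramos, Graziadei and Cabezas~\cite{ramos}
also work on the uniform scale, for a single interval under shift or dependence.

\paragraph{Coverage under Distribution Shift.}
Importance weights entered conformal prediction in~\cite{tibshirani}, and the
penalty of half the $L^1$ error of the weights appears in~\cite{lei}. Xu et
al.~\cite{xu} bound coverage gaps through the Kolmogorov--Wasserstein
inequality. The ramp function in our Step~(3) comes from the standard proof of
that inequality~\cite{ross}, and the factor $\gamma^k$ arises for the same
reason as in the Bellman contraction~\cite{bellemare}. Step~(2) is the classical
justification of importance resampling~\cite{smith}. Our contribution is the
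arrangement of these devices. No result from any of these papers is assumed.

\section{Problem Formulation}

\paragraph{Data and Setup.}
Consider a time-homogeneous Markov decision process (MDP) with discount factor
$\gamma\in(0,1)$ and two stationary Markov policies, a behavior policy $\pi_b$
and a target policy $\pi$. The on-policy setting is the case $\pi=\pi_b$. The
data are i.i.d.\ trajectories of $T$ transitions under $\pi_b$. Fix
$1\le k\le T$ and put $m=T-k+1$. A \emph{segment}
$Z=(S_0,A_0,R_0,\dots,S_k)$ is a run of $k$ consecutive transitions, indexed from
its own start. Let $\mathcal P_t$ be the law of the segment starting at time
$t$, and let $\Pcal=m^{-1}\sum_{t=0}^{m-1}\mathcal P_t$.

The data are divided into a training set $\Dtr$ and a buffer $\Dcal$ of $n$
segments, $n_t$ of which start at time $t$. As in~\cite{gan}, $n\to\infty$ with
the training set held fixed, and the split is made either by trajectory or at
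random by tuple. We use only the following property, which both schemes have.
\begin{itemize}[leftmargin=2.2em]
\item[(S)] Given $\Dtr$ and the split, for each $t$ the buffer segments starting
at time $t$ are i.i.d.\ with law $\mathcal P_t$, apart from a fixed finite set
of exceptions. Also, given $\Dtr$, $n_t/n\to1/m$ in probability.
\end{itemize}
The exceptions are the segments whose trajectory meets $\Dtr$. Segments with
different starting times may be dependent.

\paragraph{Objective.}
An independent test trajectory starts at $\St\sim\rho_0$ and follows $\pi$.
Write $\Zt$ for its first segment and $\Gt=\sum_{t\ge0}\gamma^tR_{{\rm test},t}$
for its return. The law of the return from state $s$ under $\pi$ is
$\eta^\pi(s)$. We want a PI for $\Gt$, given $\St$, at level $1-\alpha\in(0,1)$.

\section{Conformal Policy Prediction}\label{sec:alg}

We recall the procedure of~\cite{gan}, in notation that covers both settings.

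\paragraph{Importance Weights.}
Let $\rho_{\rm cal}$ be the law of $S_0$ under $\Pcal$, and set
\begin{equation}\label{eq:w}
w(Z)=\frac{d\rho_0}{d\rho_{\rm cal}}(S_0)
\prod_{j=0}^{k-1}\frac{\pi(A_j\mid S_j)}{\pi_b(A_j\mid S_j)}.
\end{equation}
This is $w_{\rm off}$ in~\cite{gan}, and it equals $w_{\rm on}$ when
$\pi=\pi_b$. The training set supplies arbitrary estimates $\hat w\ge0$ of $w$
and $\hat\eta^\pi$ of $\eta^\pi$. Let $\hat v(s)$ be the mean of
$\hat\eta^\pi(s)$.

\paragraph{Pseudo-Return Scores.}
For a segment $Z$ and a tail value $y$, let
\[
\sigma(Z,y)=\Big|\sum_{j=0}^{k-1}\gamma^jR_j+\gamma^ky-\hat v(S_0)\Big|.
\]
The score of $Z$ is $\widetilde V=\sigma(Z,\widetilde Y)$, where the tail
$\widetilde Y$ is drawn from $\hat\eta^\pi(S_k)$. We write $\Ecal$ for
expectation over $Z\sim\Pcal$ and its tail, with $\Dtr$ fixed. The true test
score is $V=|\Gt-\hat v(\St)|$.

\paragraph{Subsampling and Voting.}
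The parameters are integers $B,l\ge1$, a number $\xi\in(0,1)$ and a rank
$r\in\{1,\dots,l+1\}$.
\begin{enumerate}[leftmargin=*]
\item Independently for $b=1,\dots,B$, draw $l$ segments from $\Dcal$ with
replacement, with probabilities proportional to $\hat w$ (uniformly if all
weights vanish).
\item Let $q_b$ be the $r$-th smallest of their scores, with $q_b=\infty$ if
$r=l+1$. The $b$-th interval is $[\hat v(\St)-q_b,\ \hat v(\St)+q_b]$.
\item Output the set $\widehat C_n$ of points lying in at least $(1-\xi)B$ of
these intervals.
\end{enumerate}
Tails may be drawn afresh after resampling, as in the algorithms of~\cite{gan},
or drawn once per segment and stored in $\Dcal$, as in its proofs. We allow
both. The rank used in~\cite{gan} and the usual conformal rank are, respectively,
\[
r_0=\lceil l(1-\alpha\xi)\rceil,\qquad r_1=\lceil(l+1)(1-\alpha\xi)\rceil .
\]

\section{Theoretical Results}

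Let $W_1(\mu,\nu)$ be the infimum of $\E|X-X'|$ over all couplings of $X\sim\mu$
and $X'\sim\nu$, and put $\bar W_1=\sup_sW_1(\eta^\pi(s),\hat\eta^\pi(s))$.

\begin{condition}\label{cond}\rm
(i) Every $\eta^\pi(s)$ has a Lebesgue density at most $L$.
(ii) $0<\Ecal\hat w<\infty$, and $\hat w$ is rescaled so that $\Ecal\hat w=1$.
(iii) The weight \eqref{eq:w} exists, that is, $\rho_0\ll\rho_{\rm cal}$ and
$\pi(\cdot\mid s)\ll\pi_b(\cdot\mid s)$ for all $s$.
\end{condition}

This holds under the hypotheses of either theorem of~\cite{gan}. We do not need
their uniform lower bound on $\pi_b$. For $K>0$, and $Z_t\sim\mathcal P_t$
independent of $\Dtr$, define
\[
\Lambda_K=\frac1{2(T-k+1)}\sum_{t=0}^{T-k}\E\big|\hat w(Z_t)-w(Z_t)\big|
+\sqrt{2K\gamma^k\,\E\bar W_1}.
\]
The bound printed in~\cite{gan} is $1-\alpha-\Lambda_L$, for the rank $r_0$.

\begin{theorem}[\bf On-Policy and Off-Policy Coverage]\label{thm}
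Assume Condition~\ref{cond}. Let $K$ be any constant that bounds the density of
$V$ given $\Dtr$; the value $K=2L$ always does. Let $B$ and $l$ depend on $n$ in
any way. If $r=r_1$, or if $r=r_0$ and $l\to\infty$, then
\begin{equation}\label{eq:main}
\liminf_{n\to\infty}\Pr\big(\Gt\in\widehat C_n\big)\ \ge\ 1-\alpha-\Lambda_K .
\end{equation}
If $r=r_0$ and $l$ is fixed, \eqref{eq:main} holds with $1/(\xi(l+1))$ subtracted
on the right. If $B$, $l$ and $r$ are fixed, the limit exists.
\end{theorem}

The proof in~\cite{gan} uses $L$ as a bound on the density of the score
$|\Gt-\hat v(\St)|$. When $L$ is such a bound, Theorem~\ref{thm} gives exactly
the printed constant. Condition~\ref{cond}(i), however, bounds the density of
the return, and taking an absolute value can double a density. When the model
error is small, the slack in the vote pays for the difference.

\begin{corollary}[\bf Large Subsamples]\label{cor}
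Assume Condition~\ref{cond}, $r\in\{r_0,r_1\}$ and $l\to\infty$. Then
\eqref{eq:main} holds with $\alpha\xi$ in place of $\alpha$. In particular, the
printed bound $1-\alpha-\Lambda_L$ is valid whenever
$(2-\sqrt2)\sqrt{L\gamma^k\,\E\bar W_1}\le\alpha(1-\xi)$.
\end{corollary}

\section{Examples}\label{sec:ex}

Both examples use one MDP, with two states, $\gamma=1/2$ and $k=T=1$. Every
trajectory starts at $x_1$, receives reward $0$ and moves to $x_2$. It then
stays at $x_2$ and receives independent rewards $\pm1$ with equal probabilities.
Actions have no effect, so the examples apply both on-policy and off-policy. By
binary expansion, $\eta^\pi(x_2)$ is uniform on $[-2,2]$. Hence $\eta^\pi(x_1)$
is uniform on $[-1,1]$, and $L=1/2$. We take $\hat w=w$ and
$\hat\eta^\pi(x_1)=\eta^\pi(x_1)$. Then $\hat v(x_1)=0$, the test score is
uniform on $[0,1]$, and each calibration score has the form $|\widetilde Y|/2$.

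\paragraph{Example 1: the constant.}
Let $\hat\eta^\pi(x_2)$ be the law of $Y\sim\eta^\pi(x_2)$ clipped to $[-1,1]$.
Clipping moves each point to the nearest point of $[-1,1]$, so it is an optimal
coupling and $\bar W_1=\E(|Y|-1)_+=1/4$. Thus $\sqrt{L\gamma^k\bar W_1}=1/4$.
All calibration scores are at most $1/2$. Therefore
$\widehat C_n\subseteq[-1/2,1/2]$, and
\[
\Pr(\Gt\in\widehat C_n)\le1/2
\qquad\text{for all }n,\ B,\ l,\ \xi\text{ and all }r\le l.
\]
At $\alpha=0.1$ the printed bound promises $0.9-\sqrt2/4>0.54$, so it is false.
More generally, a bound whose last term is $c\sqrt{L\gamma^k\E\bar W_1}$
requires $1-\alpha-c/4\le1/2$, that is, $c\ge2-4\alpha$. This applies to both
ranks, since $r_0\le r_1\le l$ for large $l$. The value $c=2$ given by
Theorem~\ref{thm} is therefore the smallest constant that works for all $\alpha$.

\paragraph{Example 2: the rank.}
Now let $\hat\eta^\pi=\eta^\pi$, so that $\Lambda_K=0$, and take $B=1$ with $l$
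fixed. With fresh tails, $V$ and the $l$ calibration scores are i.i.d.\ uniform,
so the coverage is $r/(l+1)$. With stored tails this is the limiting coverage,
because the chance of drawing a segment twice tends to zero. For $\alpha=0.1$,
$\xi=0.8$ and $l=25$ we have $r_0=23$, and the coverage is $23/26<0.9$. So for
fixed $l$, the rank $r_0$ fails whatever the constant.

\section{Conclusion}

The coverage of the procedure of Gan et al.\ is governed by the probability that
one resampled score falls below the test score. Bounding this probability proves
their guarantee, in its corrected and sharp form, for both settings at once. The
sampling design enters only through a pointwise weak law of large numbers, so
the proof applies unchanged to any design for which Step~(2) below holds.

\begin{thebibliography}{99}
\bibitem{bellemare} M.~G. Bellemare, W.~Dabney and R.~Munos. A distributional
perspective on reinforcement learning. \emph{ICML}, 2017.
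\bibitem{gan} F.~Gan, Y.~Lu, Y.~Zhang and Y.~Liu. Conformal prediction beyond the
horizon: Distribution-free inference for policy evaluation. \emph{NeurIPS},
2025. arXiv:2510.26026.
\bibitem{gasparin} M.~Gasparin and A.~Ramdas. Merging uncertainty sets via
majority vote. arXiv:2401.09379, 2024.
\bibitem{humbert} P.~Humbert, B.~Le~Bars, A.~Bellet and S.~Arlot. One-shot
federated conformal prediction. \emph{ICML}, 2023. arXiv:2302.06322.
\bibitem{lei} L.~Lei and E.~J. Cand\`es. Conformal inference of counterfactuals
and individual treatment effects. \emph{J. R. Stat. Soc. B}, 83:911--938, 2021.
\bibitem{ramos} T.~R. Ramos, H.~Graziadei and L.~M.~C. Cabezas. Conformal
prediction via transported beta laws. arXiv:2605.19024, 2026.
\bibitem{ross} N.~Ross. Fundamentals of Stein's method. \emph{Probability
Surveys}, 8:210--293, 2011.
\bibitem{smith} A.~F.~M. Smith and A.~E. Gelfand. Bayesian statistics without
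tears: A sampling--resampling perspective. \emph{The American Statistician},
46:84--88, 1992.
\bibitem{solari} A.~Solari and V.~Djordjilovi\'c. Multi split conformal
prediction. \emph{Statistics \& Probability Letters}, 184, 2022.
arXiv:2103.00627.
\bibitem{tibshirani} R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es and
A.~Ramdas. Conformal prediction under covariate shift. \emph{NeurIPS}, 2019.
\bibitem{xu} R.~Xu, C.~Chen, Y.~Sun, P.~Venkitasubramaniam and S.~Xie.
Wasserstein-regularized conformal prediction under general distribution shift.
\emph{ICLR}, 2025. arXiv:2501.13430.
\bibitem{zhang} Y.~Zhang, C.~Shi and S.~Luo. Conformal off-policy prediction.
\emph{AISTATS}, 2023.
\end{thebibliography}

\appendix

\section{Preliminaries}

We record three immediate consequences of the model, with $\Dtr$ fixed.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{$\Zt$ has law $w\,d\Pcal$; in particular $\Ecal w=1$.} The law of a
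segment is a product of an initial law, $k$ action kernels and $k$ transition
kernels. Multiplying $\Pcal$ by \eqref{eq:w} replaces $\rho_{\rm cal}$ by
$\rho_0$ and $\pi_b$ by $\pi$.
\item \emph{$V=\sigma(\Zt,Y)$, where $Y\sim\eta^\pi(S_{{\rm test},k})$ given
$\Zt$.} Take $Y=\sum_{j\ge0}\gamma^jR_{{\rm test},k+j}$ and use the Markov
property.
\item \emph{$V$ has a density at most $2L$.} If $f_s$ is the density of
$\eta^\pi(s)$, then given $\St=s$ the density of $V$ at $x>0$ is
$f_s(\hat v(s)+x)+f_s(\hat v(s)-x)\le2L$. Average over $s$.
\end{enumerate}

\section{Proof of Theorem \ref{thm}}

Condition on $\Dtr$ until the last step. We may assume $\E\bar W_1<\infty$. Put
\[
d=\tfrac12\Ecal|\hat w-w|,\qquad e=\gamma^k\bar W_1,\qquad
\lambda=d+\sqrt{2Ke}.
\]
Let $F_n(x)$ be the probability, given $\Dcal$, that one resampled score is less
than $x$, and let
\[
F(x)=\Ecal\big[\hat w\,I\{\widetilde V<x\}\big],\qquad H(x)=\Pr(V\le x).
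\]

\paragraph{Main idea.}
The chance of a miss is a nondecreasing function of $F_n(V)$. We show that
$F_n(V)\approx F(V)\le H(V)+\lambda$, where $H(V)$ is uniform. Shifting a uniform
variable by $\lambda$ costs at most $\lambda$.

\paragraph{(1) The procedure as coin tosses.}
Take a $B\times l$ array of independent uniform variables on $[0,1]$. For
$p\in\mathbb R$, call a row \emph{bad} if at least $r$ of its entries are below
$p$, and let $\psi(p)$ be the probability that more than $\xi B$ rows are bad.
The function $\psi$ is nondecreasing, with values in $[0,1]$.

The $b$-th interval misses $\Gt$ exactly when at least $r$ of its scores are
below $V$, and $\widehat C_n$ misses exactly when more than $\xi B$ intervals
do. Given $\Dcal$ and $V$, the $Bl$ scores fall below $V$ independently, each
with probability $F_n(V)$. Hence
\begin{equation}\label{eq:miss}
\Pr(\Gt\notin\widehat C_n)=\E\,\psi(F_n(V)).
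\end{equation}
If $p$ is itself an independent uniform variable, then by symmetry the number of
entries of a row below $p$ is uniform on $\{0,\dots,l\}$. Markov's inequality
for the number of bad rows gives
\begin{equation}\label{eq:int}
\int_0^1\psi(p)\,dp\le\frac{l+1-r}{\xi(l+1)}.
\end{equation}

\paragraph{(2) $F_n(V)\to F(V)$ in probability.}
Let $J_x=\Pr(\widetilde V<x\mid Z)$ for fresh tails, and
$J_x=I\{\widetilde V<x\}$ for stored tails. Unless all weights vanish,
\[
F_n(x)=\frac{n^{-1}\sum_{\Dcal}\hat w\,J_x}{n^{-1}\sum_{\Dcal}\hat w}.
\]
Fix $x$ and group the terms by their $m$ starting times. By (S) and the weak law
of large numbers, the numerator tends to $F(x)$ and the denominator to $1$, in
probability. Since $V$ is independent of $\Dcal$, bounded convergence gives, for
every $\varepsilon>0$,
\[
\delta_n:=\Pr\big(|F_n(V)-F(V)|>\varepsilon\big)
=\int\Pr\big(|F_n(x)-F(x)|>\varepsilon\big)\,dH(x)\longrightarrow0 .
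\]
Note that $\delta_n$ does not depend on $B$, $l$ or $r$.

\paragraph{(3) $F\le H+\lambda$.}
Fix $x$ and $h>0$. Let $\phi$ equal $1$ on $(-\infty,x]$, equal $0$ on
$[x+h,\infty)$, and be linear in between. With $\widetilde Y$ drawn from
$\hat\eta^\pi(S_{{\rm test},k})$,
\begin{align*}
F(x)\le\Ecal\big[\hat w\,\phi(\widetilde V)\big]
&\le d+\E\,\phi\big(\sigma(\Zt,\widetilde Y)\big)\\
&\le d+e/h+\E\,\phi(V)\\
&\le d+e/h+Kh/2+H(x).
\end{align*}
The first line uses $0\le\phi\le1$, (a), and $\Ecal(\hat w-w)_+=d$, which holds
because both weights have mean $1$. For the second, fix $\Zt$ and use (b). The
map $y\mapsto\phi(\sigma(\Zt,y))$ is $(\gamma^k/h)$-Lipschitz, so its means at
$\widetilde Y$ and at $Y$ differ by at most $(\gamma^k/h)\E|\widetilde Y-Y|$
under every coupling, and hence by at most $e/h$. The third line holds because
$V$ has density at most $K$ and $\int_x^{x+h}\phi=h/2$. Finally,
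$\inf_{h>0}(e/h+Kh/2)=\sqrt{2Ke}$.

\paragraph{(4) Conclusion.}
Since $H$ is continuous, $H(V)$ is uniform on $[0,1]$. By \eqref{eq:miss},
Steps~(2) and~(3), and the fact that $\psi$ is nondecreasing with values in
$[0,1]$,
\[
\Pr(\Gt\notin\widehat C_n)
\le\int_0^1\psi(p+\lambda+\varepsilon)\,dp+\delta_n
\le\int_0^1\psi(p)\,dp+\lambda+\varepsilon+\delta_n .
\]
Now average over $\Dtr$. Jensen's inequality gives $\E\lambda\le\Lambda_K$, and
bounded convergence gives $\E\delta_n\to0$. As $\varepsilon$ is arbitrary,
\begin{equation}\label{eq:final}
\limsup_{n\to\infty}\Pr(\Gt\notin\widehat C_n)
\le\limsup_{n\to\infty}\int_0^1\psi(p)\,dp+\Lambda_K .
\end{equation}
By \eqref{eq:int}, the integral is at most $\alpha$ for $r=r_1$. It is at most
$\alpha+1/(\xi(l+1))$ for $r=r_0$, since $r_0\ge r_1-1$. This proves the stated
bounds, and (c) shows that $K=2L$ is admissible. If $B$, $l$ and $r$ are fixed,
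then $\psi$ is a fixed polynomial on $[0,1]$, so \eqref{eq:miss} converges to
$\E\psi(F(V))$ by Step~(2). \qed

\section{Proof of Corollary \ref{cor}}

Fix $p<1-\alpha\xi$. Since $r/l\to1-\alpha\xi$, the weak law of large numbers
shows that a row is bad with probability tending to $0$. By Markov's inequality,
$\psi(p)$ is at most $1/\xi$ times this probability, so $\psi(p)\to0$. Bounded
convergence gives $\limsup_n\int_0^1\psi\le\alpha\xi$, and \eqref{eq:final}
yields the first claim. The second follows by taking $K=2L$, because
$\Lambda_{2L}-\Lambda_L=(2-\sqrt2)\sqrt{L\gamma^k\,\E\bar W_1}$. \qed

\end{document}
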